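# The Price of Subsampling: How Many Activation Patterns Does a Convex Neural Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost by subsampling the convex reformulation of a two-layer ReLU network. Scalable solvers such as CRONOS keep $P$ activation patterns and solve the resulting program to global optimality. We allow the patterns to be chosen optimally from the data matrix $X\in\mathbb R^{n\times d}$, but without the labels. For all $d\ge3$ and $P\ge4n$, we prove that the best worst-case approximation ratio is
$$
1+\sqrt n\,(n/P)^{1/(2d-4)},
$$
up to a power of $\log P$ that does not depend on $d$. In fixed dimension, a factor $K\le\sqrt n$ therefore costs $\tilde\Theta\big(n(n/K^2)^{d-2}\big)$ patterns. In high dimension, $4n$ patterns always give a factor $3\sqrt n$, and no polynomial budget improves on this by more than a logarithm. A constant factor requires $(cn/d)^{d-1}$ patterns, which matches full enumeration up to the constant $c$. The lower bounds hold even when the labels come from a single noiseless neuron.

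## 1 Introduction

Training a sufficiently wide two-layer ReLU network with weight decay is equivalent to a convex program with one block of variables for each activation pattern [Pilanci and Ergen, 2020]. There can be roughly $(n/d)^{d-1}$ patterns, so practical solvers retain a small subset. Feng, Frangella and Pilanci [2024] carry this approach to ImageNet with CRONOS, and prove that it converges to the minimum of the subsampled program. The remaining gap to the optimal network comes from the choice of patterns.

Kim and Pilanci [2024] bound this gap by a factor $O(\sqrt{\log n})$, and Feng et al. invoke their theorem to justify subsampling. That theorem concerns Gaussian data with $n$ proportional to $d$. On other data, a large gap might only indicate a poor sampler, which could be repaired by adapting it to $X$. This suggests a question about the formulation itself: *what can the best possible choice of $P$ patterns guarantee?*

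We answer this question for rules that see all of $X$ and have unlimited computation. Like the usual samplers, the rules do not see the labels. Some such restriction is necessary, since a rule that sees the labels could solve the full problem and return its at most $n+1$ active patterns.

Our contributions are the following.

- We select patterns for arbitrary data with a guarantee that holds simultaneously for all labels and regularization strengths. The construction sparsifies the network separately on each cone of a geometric partition of weight space.
- We prove a matching lower bound for every label-independent rule, deterministic or randomized. It combines an analogue of filtered backprojection with a multiscale reweighting argument.
- We obtain the exact exponent $1/(2d-4)$ in every dimension $d\ge3$. For $4n\le P\le e^d$ and $d\le n$, we locate the ratio at $\sqrt{n/\log P}$ within a factor $O(\sqrt{\log n})$.

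## 2 Related Work

Our analysis draws on convex neural networks, approximation of convex bodies, and randomized geometric constructions. Appendix A discusses each area and identifies the ideas we borrow.

## 3 Background

This section defines the approximation ratio (3.1) and expresses it through a space of ridge functions (3.2). Throughout, $n,d\ge3$, and $c,C$ denote positive absolute constants that may change between lines. Unmarked vector norms are Euclidean, and $\tilde\Theta$ hides powers of $\log n$.

### 3.1 Subsampled convex ReLU networks

The activation patterns of $X$ and their cones are
$$
\mathcal D_X=\{\operatorname{diag}(\mathbb 1(Xv\ge0)):v\in\mathbb R^d\},\qquad
\mathcal K_D=\{v:(2D-I)Xv\ge0\}.
$$
On $\mathcal K_D$ we have $(Xv)_+=DXv$. For nonempty $\mathcal S\subseteq\mathcal D_X$, CRONOS solves
$$
p_{\mathcal S}(y,\beta)=\min_{v_D,w_D\in\mathcal K_D}\ \frac12\Big\|\sum_{D\in\mathcal S}DX(v_D-w_D)-y\Big\|^2+\beta\sum_{D\in\mathcal S}\big(\|v_D\|+\|w_D\|\big).
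\tag{1}
$$
The value $p^\star=p_{\mathcal D_X}$ is the global minimum of the non-convex training problem at every width at least $n+1$ [Pilanci and Ergen, 2020]. We study
$$
\kappa(X,\mathcal S)=\sup_{y\ne0,\ \beta>0}\frac{p_{\mathcal S}(y,\beta)}{p^\star(y,\beta)},\qquad
\kappa(n,d,P)=\sup_{X\in\mathbb R^{n\times d}}\ \min_{|\mathcal S|\le P}\kappa(X,\mathcal S).
$$
Both quantities are at least one.

The hyperplanes orthogonal to the rows of $X$ cut $\mathbb R^d$ into at most $2\sum_{i<d}\binom{n-1}{i}\le2n^{d-1}$ open chambers. Keeping one pattern per chamber gives ratio one.

### 3.2 Approximation ratios as norming constants

Let $\mathcal F_X$ be the space of functions $f_\lambda(v)=\lambda^T(Xv)_+$, where $\lambda\in\mathbb R^n$. Define
$$
\|f\|_\infty=\max_{\|v\|\le1}|f(v)|,\qquad
\|f\|_{\mathcal S}=\max_{D\in\mathcal S}\ \max_{v\in\mathcal K_D,\ \|v\|\le1}|f(v)|.
$$

**Proposition 3.1 (Duality).** *Let $K\ge1$.*

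1. *If $\|f\|_\infty\le K\|f\|_{\mathcal S}$ for all $f\in\mathcal F_X$, then $\kappa(X,\mathcal S)\le K$.*
2. *Suppose $\|f_\lambda\|_{\mathcal S}\le1$ and $f_\lambda(v)\ge K$ for a unit vector $v$. Then the labels $y=(Xv)_+$ satisfy $p_{\mathcal S}/p^\star\ge K-\beta\|\lambda\|^2/2$. In particular, $\kappa(X,\mathcal S)\ge K$.*

Thus a good set of patterns must detect the maximum of every linear combination of $n$ given ReLU functions. Appending zero rows or columns to $X$ does not affect this criterion, so $\kappa(n,d,P)$ is nondecreasing in $n$ and $d$.

A budget linear in $n$ is necessary for any finite guarantee. Take $n$ pairwise non-parallel rows in a two-dimensional subspace. Their ReLU functions have distinct kinks, so they are linearly independent. Each equation $X^TD\lambda=0$ imposes at most two linear conditions and forces $f_\lambda=0$ on $\mathcal K_D$. Hence $\kappa(n,d,P)=\infty$ for $P<n/2$.

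## 4 Selecting Patterns via Cuttings

### 4.1 Sparsification for small budgets

We use the following consequence of John's theorem and of the sparsification theorem of Batson, Spielman and Srivastava [2012].

**Lemma 4.1 (Barvinok [2014], Lemma 3.1).** *Let $E$ be a space of continuous real functions on a compact set $T$, with $\dim E\le N$. There is a set $T_0\subseteq T$ of at most $4N$ points such that*
$$
\max_T|f|\le3\sqrt N\max_{T_0}|f|\qquad\text{for all }f\in E.
$$

Apply the lemma to $\mathcal F_X$ on the unit ball, and keep the pattern of each selected point. Proposition 3.1 gives
$$
\kappa(n,d,4n)\le3\sqrt n.
\tag{2}
$$

### 4.2 Localization for higher accuracy

The bound (2) uses only the dimension of $\mathcal F_X$. On a cone crossed by few data hyperplanes, most of the ReLUs are linear and this dimension drops. We exploit this as follows.

> **Algorithm 1: Local pattern selection**
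>
> **Require:** data $X$, resolution $r\in[1,n]$.
>
> 1. Cover $\mathbb R^d$ by simplicial cones, each crossed by at most $\binom d2n/r$ data hyperplanes (Appendix B.2).
> 2. On the intersection of each cone with the unit ball, apply Lemma 4.1 to $\mathcal F_X$.
> 3. Return the patterns of all selected points.

**Proposition 4.2 (Guarantee for local selection).** *For every $X$ and $r\in[1,n]$, Algorithm 1 yields a set $\mathcal S$ with*
$$
|\mathcal S|\le(8d\log n)^{d+1}\,n\,r^{d-2},\qquad \kappa(X,\mathcal S)\le3d\sqrt{n/r}.
$$

There are about $r^{d-1}$ cones, and each contributes about $n/r$ patterns. The next section shows that this count is essentially optimal.

## 5 Hard Data via Backprojection

Call $X$ **$(P,K)$-hard** if there is a finite nonempty family of functions $f_\zeta\in\mathcal F_X$ and unit vectors $v_\zeta$ with two properties:

- $f_\zeta(v_\zeta)\ge K$ for every index $\zeta$;
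- for each $\mathcal S$ with $|\mathcal S|\le P$, at least half of the indices satisfy $\|f_\zeta\|_{\mathcal S}\le1$.

By Proposition 3.1, such a matrix gives $\kappa(n,d,P)\ge K$. Averaging over $\zeta$ also handles randomized rules. For each such rule there is a fixed teacher $y=(Xv_\zeta)_+$ on which, with probability at least $1/2$, the ratio is at least $K/2$ for all sufficiently small $\beta$.

### 5.1 Positive tents for high dimension

Three ReLUs form a tent function supported on a slab. Adding many tents whose slabs pass through one point creates a peak there. Families of parallel slabs let the same data create a peak at many different points.

**Proposition 5.1 (Hardness from positive tents).** *Let $K\ge1$. If*
$$
n\ge C\,d\,K^2\log(2K)\,P^{1/(d-1)},
$$
*then a $(P,K)$-hard matrix exists in $\mathbb R^{n\times d}$.*

Proposition 5.1 has the right dependence on $d$. In fixed dimension, however, it falls short of Proposition 4.2. For $d=3$ it forces about $n^2/K^4$ patterns, while the upper bound is about $n^2/K^2$.

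### 5.2 Cancellation for the sharp exponent

Counting incidences more efficiently will not close this gap. By the Szemerédi–Trotter theorem, $n$ lines in the plane have only $O(n^2/K^3+n/K)$ points lying on $K$ or more of them. We therefore replace the tents by oscillating profiles that cancel away from the peak, as in tomography.

The difficulty is that the kinks are fixed by the data. As the peak moves, the profiles become misaligned with it, and the resulting error overwhelms the cancellation. We remove this error by choosing a separate set of weights for each peak.

**Proposition 5.2 (Hardness from cancellation).** *There is an absolute constant $C_1\ge1$ with the following property. Let $L\ge\max\{d,\log_2(2P)\}$ be an integer, let $1\le Y\le2^L$, and set $\Gamma=Y^{(d-1)/(2d-4)}$. If*
$$
\Gamma\ge C_1L^4\qquad\text{and}\qquad n\ge C_1L^8\,Y\,P^{1/(d-1)},
$$
*then a $\big(P,\Gamma/(C_1L^4)\big)$-hard matrix exists in $\mathbb R^{n\times d}$.*

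In both propositions, the rows can be taken to be unit vectors in general position, at the cost of a factor two in the ratio (Appendix B.7).

## 6 Theoretical Analysis of Subsampling

We now combine the two constructions with the selection rules.

### 6.1 Budgets up to exponential size

**Theorem 6.1 (High-dimensional trade-off).** *Suppose $d\le n$ and $4n\le P\le e^d$, and let $\Lambda=\log(en/\log P)$. Then*
$$
c\sqrt{\frac{n}{\Lambda\log P}}\ \le\ \kappa(n,d,P)\ \le\ C\sqrt{\frac{n\Lambda}{\log P}}.
$$
*Moreover, for all $n,d,P$ and $K\ge1$, the guarantee $\kappa(n,d,P)\le K$ requires*
$$
P\ge\left(\frac{cn}{dK^2\log(2K)}\right)^{d-1}.
$$

The upper bound is Barvinok's bound for general symmetric convex bodies. Theorem 6.1 shows that, in this range, the bodies generated by ReLU neurons are nearly as hard to approximate as any others. It also shows that the distributional hypothesis of Kim and Pilanci cannot be removed by improving the sampler.

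For $d\le n$, exact training uses at most $2(en/(d-1))^{d-1}$ patterns. Accepting a constant factor $K$ therefore saves at most a factor $C_K^d$ in the worst case, however large $n$ is.

### 6.2 The full trade-off

**Theorem 6.2 (Optimal approximation ratio of subsampling).** *There is an absolute constant $C$ such that, for all $n,d\ge3$ and $P\ge4n$,*
$$
\frac{\Phi}{(\log P)^C}\ \le\ \kappa(n,d,P)\ \le\ (\log P)^C\,\Phi,
\qquad\text{where}\quad
\Phi=1+\sqrt n\left(\frac nP\right)^{\frac1{2d-4}}.
$$

Combine Theorem 6.2 with the endpoint bounds of Section 3. For fixed $d$ and $1\le K\le\sqrt n$, the smallest budget that guarantees a factor $K$ is then
$$
\tilde\Theta\big(n\,(n/K^2)^{d-2}\big).
$$
This interpolates between all $n^{d-1}$ patterns at $K=1$ and a linear budget at $K=\sqrt n$.

Our upper bounds use only one vector from each selected cone, so they also hold for a lasso on $P$ frozen neurons. Our lower bounds allow all of each cone. Thus, for $P\ge4n$, training the weights inside the cones of (1) improves the optimal worst-case ratio by at most a power of $\log P$.

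## 7 Conclusion

We have determined, up to logarithmic factors, the best guarantee available to a convex ReLU solver that fixes its patterns before seeing the labels. Local sparsification attains this guarantee, and single-neuron teachers show that it cannot be improved.

The lower bounds concern worst-case data and weak regularization, so they are compatible with the empirical success of CRONOS. They show that a stronger guarantee must use the labels, the structure of the data, or the strength of the regularization. The upper bounds count patterns, and we do not claim that Algorithm 1 runs in polynomial time. Removing the logarithms and identifying data on which optimal selection is efficient are natural next steps.

## A Related Work

**Convex neural networks.** The reformulation and the duality behind Proposition 3.1 come from Pilanci and Ergen [2020]. Mishkin et al. [2022] show that subsampling is exact when it retains the patterns of an optimal network. Bai et al. [2023] bound the probability that one more random pattern improves the objective, which does not bound the gap to $p^\star$. The closest result is the Gaussian-data guarantee of Kim and Pilanci [2024]. Computational hardness results, such as those of Wang and Pilanci [2023], concern running time. Our lower bounds concern the size of the program and need no complexity assumption.

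**Approximation of convex bodies.** Selecting points that control a function space is known as sampling discretization of the uniform norm [Kashin et al., 2022]. Lemma 4.1 and its tensor-power extension are due to Barvinok [2014]. Inequality (2) and the upper bound in Theorem 6.1 are direct applications. At constant accuracy, these general tools use exponentially many points in $n$. The localized trade-off and the matching ReLU lower bounds are, to our knowledge, new.

**Randomized geometric constructions.** The partition in Algorithm 1 is a standard cutting [Clarkson, 1987; Haussler and Welzl, 1987]. We include a proof to track its dependence on $d$. Localizing a sum of ridge functions through oscillation is the principle of filtered backprojection [Natterer, 1986]. Using fine partitions to beat the Monte Carlo rate is familiar from zonotope approximation [Bourgain and Lindenstrauss, 1988; Matoušek, 1996]. There the nodes can be designed for one target, whereas our nodes must serve every peak. We obtain the weights by adapting the golfing scheme of Gross [2011].

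## B Proofs of main results

### B.1 Proof of Proposition 3.1

Let $A_{\mathcal S}$ be the convex hull of the vectors $\pm(Xv)_+$, where $\|v\|\le1$ and $v\in\bigcup_{D\in\mathcal S}\mathcal K_D$. It is compact, and its support function is $\lambda\mapsto\|f_\lambda\|_{\mathcal S}$.

The predictions attainable in (1) with $\sum_D(\|v_D\|+\|w_D\|)\le t$ form exactly the set $tA_{\mathcal S}$. One inclusion follows by normalizing the weights. For the other, merge the terms of a convex combination that have the same cone and sign, and use the triangle inequality.

The hypothesis of part 1 gives $A_{\mathcal D_X}\subseteq KA_{\mathcal S}$. The optimal prediction can therefore be reproduced with at most $K$ times its penalty, which proves part 1.

For part 2, the teacher itself shows that $p^\star\le\beta$. Every $\hat y\in tA_{\mathcal S}$ has $\lambda^T\hat y\le t$, so
$$
\tfrac12\|\hat y-y\|^2+\beta t\ \ge\ \beta\lambda^T(y-\hat y)-\tfrac12\beta^2\|\lambda\|^2+\beta t\ \ge\ \beta K-\tfrac12\beta^2\|\lambda\|^2.
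$$
Since $p_{\mathcal S}/p^\star\ge p_{\mathcal S}/\beta$, the claim follows. ∎

### B.2 Proof of Proposition 4.2

Zero rows can be ignored. The data hyperplanes, counted with multiplicity, have at most $n^d$ chambers. Sample $m_0=\lceil2dr\log n\rceil+1$ of the hyperplanes independently and uniformly. Since $n^{2d}e^{-m_0/r}<1$, some sample has the following property:

> Any two chambers separated by at least $n/r$ data hyperplanes are separated by a sampled hyperplane.

Add the $d$ coordinate hyperplanes to the sample. This gives a coarse arrangement of $m\le4dr\log n$ hyperplanes whose cones are pointed.

Choose a vector in the relative interior of each nonzero face of the coarse arrangement. Each chain of faces $F_1\subset\dots\subset F_d$, with $\dim F_i=i$, gives the simplicial cone generated by its $d$ chosen vectors. These cones form the barycentric subdivision and cover $\mathbb R^d$.

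There are at most $2^dm^{d-1}$ chains. Indeed, for $i<d$ the span of $F_i$ is the intersection of the span of $F_{i+1}$ with one of $m$ hyperplanes. Given $F_{i-1}$ and the span of $F_i$, there are at most two choices of $F_i$, where $F_0=\{0\}$.

Each simplicial cone $\Delta$ lies in the closure of one coarse chamber. Two generators of $\Delta$ are strictly separated by fewer than $n/r$ data hyperplanes. Otherwise, perturbing them to generic points of that coarse chamber would contradict the property above. Hence at most $\binom d2n/r$ rows take both signs on $\Delta$. The ReLUs of all other rows are linear on $\Delta$, so
$$
\dim\big(\mathcal F_X|_\Delta\big)\le d+\binom d2\frac nr\le\frac{d^2n}{r}.
$$

Lemma 4.1 selects at most $4d^2n/r$ points from $\Delta$, with factor $3d\sqrt{n/r}$. The total number of points is at most
$$
2^d(4dr\log n)^{d-1}\cdot\frac{4d^2n}{r}\le(8d\log n)^{d+1}nr^{d-2}.
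$$
Every point lies in the cone of its own pattern, so Proposition 3.1 completes the proof. ∎

### B.3 From affine tents to data matrices

Both lower bounds use the following lifting. Fix $\rho>0$. For $v=(v',v_d)$ with $v_d\ne0$, put $z(v)=\rho v'/v_d\in\mathbb R^{d-1}$. To an affine function $a(z)=\theta^Tz+b$ associate the row $x_a=(\rho\theta,b)$, so that
$$
x_a^Tv=v_d\,a(z(v)).
$$
We specify $X$ by a list of affine functions, which always includes the constant function $1$. Any remaining rows are set to zero.

Let $\tau(t)=(1-|t|)_+$. If $a-1$, $a$ and $a+1$ are listed, then $\mathcal F_X$ contains
$$
(x_{a-1}^Tv)_+-2(x_a^Tv)_++(x_{a+1}^Tv)_+=\big(|v_d|-|x_a^Tv|\big)_+=|v_d|\,\tau\big(a(z(v))\big).
$$
Thus every linear combination $g$ of such tents lifts to $\tilde g(v)=|v_d|\,g(z(v))\in\mathcal F_X$, with $\tilde g=0$ where $v_d=0$. We record three facts.

**(L1)** If $\|v\|\le1$ and $v_d\ne0$, then $|v_d|\le\min\{1,\rho/\|z(v)\|\}$.

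**(L2)** Suppose $\|\zeta\|\le\rho$ and $g(\zeta)\ge0$. The unit vector $v_\zeta$ in the direction $(\zeta/\rho,1)$ satisfies $\tilde g(v_\zeta)\ge g(\zeta)/\sqrt2$.

**(L3)** For any diagonal $0/1$ matrix $D$, let $Z_D=\{z(v):v\in\mathcal K_D,\ v_d\ne0\}$. No listed function takes both a positive and a negative value on $Z_D$.

The first two are immediate from the definitions. For (L3), the row of the constant function fixes the sign of $v_d$ on $\mathcal K_D$, and each $x_a^Tv$ also has a fixed weak sign there.

### B.4 Proof of Proposition 5.1

We use the relative Vapnik–Chervonenkis bound in the following form [Li, Long and Srinivasan, 2001]. Let $\mu$ be a probability measure, let $\mathcal A$ be a class of sets of VC dimension at most $s$, and let $0<\delta\le1/2$. With positive probability, a sample of size $\lceil Cs\delta^{-1}\log(1/\delta)\rceil$ gives every $A\in\mathcal A$ empirical measure at most $2\mu(A)+\delta$.

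Set $R=30K$ and $\rho=2R(2P)^{1/(d-1)}$. Take as peaks $\zeta$ a maximal $2R$-separated subset of the ball of radius $\rho$ in $\mathbb R^{d-1}$. Comparing volumes shows that there are at least $2P$ peaks.

For standard Gaussian $\theta$, we have $\Pr(|\theta^Th|\le2)\le2/R$ when $\|h\|\ge R$. We also have $\Pr(|\theta^T\zeta|>3\rho)\le1/9$ for each peak. Slabs and their complements have VC dimension $O(d)$. Taking $\delta=1/R$, we obtain vectors $\theta_1,\dots,\theta_M$, with $M\le CdR\log R$, such that
$$
\#\{j:|\theta_j^Th|\le2\}\le\frac{5M}{R}\quad\text{whenever }\|h\|\ge R,
\tag{3}
$$
and such that each peak has $|\theta_j^T\zeta|\le3\rho$ for at least $M/2$ indices $j$.

List the functions $\theta_j^Tz-\ell$ for all $j$ and all integers $|\ell|\le3\rho+2$. This uses $O(M\rho)=O\big(dK^2\log(2K)P^{1/(d-1)}\big)$ rows. For a peak $\zeta$, let $\ell_j$ be an integer nearest to $\theta_j^T\zeta$, and define
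$$
g_\zeta(z)=\sum_{j:\ |\theta_j^T\zeta|\le3\rho}\tau(\theta_j^Tz-\ell_j).
$$
Each term is at least $1/2$ at $\zeta$, so $g_\zeta(\zeta)\ge M/4$.

Fix a point $z_D$ in each nonempty $Z_D$. If the $j$th tent is nonzero anywhere on $Z_D$, then (L3), applied to its two boundary hyperplanes, gives $|\theta_j^Tz_D-\ell_j|\le1$. Hence $|\theta_j^T(z_D-\zeta)|\le2$. By (3),
$$
0\le g_\zeta\le5M/R\quad\text{on }Z_D\qquad\text{whenever }\|z_D-\zeta\|\ge R.
$$

Each $z_D$ is at distance less than $R$ from at most one peak. Let $f_\zeta=R\tilde g_\zeta/(5M)$. For $|\mathcal S|\le P$, all but at most $P$ peaks then satisfy $\|f_\zeta\|_{\mathcal S}\le1$, by (L1). Finally, (L2) gives $f_\zeta(v_\zeta)\ge R/(20\sqrt2)\ge K$. ∎

### B.5 Proof of Proposition 5.2

Write $q=d-2\ge1$ and $R=5L^3$. Give $\Omega=[-1,1]^q\times[-\frac12,\frac12]$ the uniform probability measure, and write its points as $\omega=(u,\xi)$. The vector $(1,u)$ will be the direction of a profile, and $\xi$ will be its misalignment with the peak.

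We first construct profiles whose average is localized. We then show that a small random sample can be reweighted to reproduce this average.

**The profile.** Define
$$
\psi(t)=\sum_{\ell=-L}^L(-1)^\ell\alpha_\ell\,\tau(t-\ell),\qquad \alpha_\ell=4^{-L}\binom{2L}{L+\ell}.
$$
This function is bounded by one, is $1$-Lipschitz, and vanishes for $|t|\ge L+1$. The tent $\tau$ is the characteristic function of the Fejér probability measure $\nu$. The binomial theorem therefore gives
$$
\psi(t)=\int e^{\mathrm ist}\sin^{2L}(s/2)\,\nu(ds).
\tag{4}
$$

**The window.** Let $\varphi$ be the density of a sum of independent variables $U_0+\dots+U_L$. Here $U_0$ is uniform on $[-1+1/L,\,1-1/L]$, and the others are uniform on $[-L^{-2},L^{-2}]$. Then $\varphi$ is supported in $[-1,1]$, and its characteristic function satisfies
$$
|\hat\varphi(t)|\le\min\{1,(L^2/|t|)^L\}.
$$
The function $2\varphi$ is at most $(1-1/L)^{-1}$ and is $L^2$-Lipschitz. These two bounds hold for twice the density of $U_0+U_1$, and convolution preserves them.

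Set $W(u)=\prod_{i=1}^q2\varphi(u_i)$. Since $q\le L$, we have $0\le W\le4$. Also $\mathbb EW=1$, and $W$ is $4L^2$-Lipschitz in each coordinate. For $h=(h_0,h')\in\mathbb R\times\mathbb R^q$, define
$$
G_h(u,\xi)=W(u)\,\psi(h_0+u^Th'+\xi).
$$

**Lemma B.1 (The average is localized).** *We have $\mathbb EG_0\ge1/(4\sqrt L)$, and $|\mathbb EG_h|\le4^{-L}$ whenever $\|h\|_\infty\ge R$.*

*Proof.* For $|\xi|\le1/2$,
$$
\psi(\xi)=\alpha_0(1-|\xi|)-\alpha_1|\xi|\ge\alpha_0(1-2|\xi|).
$$
The first claim follows because $\alpha_0\ge1/(2\sqrt L)$.

For the second claim, suppose first that $\|h'\|_\infty\ge4L^2$. By (4),
$$
|\mathbb EG_h|\le\int\sin^{2L}(s/2)\prod_{i=1}^q|\hat\varphi(sh'_i)|\,\nu(ds).
$$
For $|s|\le1$, the sine factor is at most $4^{-L}$. For $|s|\ge1$, one factor of the product is at most $4^{-L}$.

If instead $\|h'\|_\infty<4L^2$, then $|h_0|\ge5L^3$ and $|u^Th'|\le4L^3$. The argument of $\psi$ has absolute value at least $L^3-\frac12\ge L+1$, so $G_h=0$. ∎

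**Lemma B.2 (One small space approximates all profiles).** *There is a space $V$ spanned by at most $LY$ orthonormal $\pm1$-valued functions on $\Omega$, including the constant $1$, with the following properties.*

1. *Its elements are constant on the parts of one partition with at most $4^L$ parts.*
2. *For every $h$, some $\bar G_h\in V$ satisfies $|\bar G_h|\le4$ and*
$$
\|G_h-\bar G_h\|_{L^2(\Omega)}\le CL^{7/2}Y^{-1/(2q)}.
$$

*Proof.* Let $J\ge0$ be the largest integer with $4^{qJ}\le Y$. Then $J\le L/2$ and $4^{-J}\le4Y^{-1/q}$. For $0\le i\le J$, let $\mathcal P_i$ be the partition that divides each $u$-coordinate into $2^{J+i}$ equal intervals, and the $\xi$-coordinate into $2^{J-i}$ equal intervals. Since $q\ge1$, the number of boxes is
$$
2^{q(J+i)+J-i}\le4^{qJ}\le Y.
$$

The functions constant on these boxes are spanned by Walsh functions, that is, products of the signs given by the binary digits that specify a box. Let $V$ be the sum of these $J+1\le L$ spaces. Distinct Walsh functions are orthonormal, so $V$ has a basis of the required form. The common refinement of the partitions has $2^{2qJ+J}\le4^L$ parts.

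Fix $h$, and put $\eta=\max\{1,\|h'\|_\infty\}$ and $A=h_0+u^Th'+\xi$. One of the independent summands of $A$ has density at most $1/\eta$, so
$$
\Pr(|A|\le t)\le2t/\eta.
\tag{5}
$$
If $\eta\ge4^J$, then (5) gives $\mathbb EG_h^2\le CL4^{-J}$, and we take $\bar G_h=0$.

Otherwise, choose $i<J$ with $4^i\le\eta<4^{i+1}$, and let $\bar G_h$ be the average of $G_h$ on each box of $\mathcal P_i$. On a box, $A$ varies by at most
$$
q\eta\,2^{1-J-i}+2^{i-J}\le9L\,2^{i-J},
$$
and $W$ varies by at most $8L^32^{-J-i}$. Thus $|G_h-\bar G_h|\le CL^32^{i-J}$.

Every box on which $G_h$ is not identically zero lies in $\{|A|\le11L\}$. By (5), this set has measure at most $22L4^{-i}$. Consequently,
$$
\mathbb E(G_h-\bar G_h)^2\le CL^6\,4^{i-J}\cdot L4^{-i}=CL^74^{-J}.
$$
This proves the claim. ∎

**Lemma B.3 (Reweighting a random sample).** *Let $V$ be spanned by at most $k$ orthonormal $\pm1$-valued functions, including $1$, all constant on the parts of a partition with at most $N$ parts. Let $\mathcal G$ be a set of at most $N$ functions bounded by $4$. Suppose each is within $L^2$-distance $\varepsilon$ of an element of $V$ that is bounded by $4$.*

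*Let $s\ge1$, and let $T\ge1$ and $m\ge Csk$ be integers. With probability at least $1-4NTe^{-s}$, independent samples $\omega_1,\dots,\omega_{Tm}$ admit weights $\gamma_j$ such that $\sum_j|\gamma_j|\le2$ and*
$$
\Big|\sum_j\gamma_jG(\omega_j)-\mathbb EG\Big|\le C\Big(\frac{\varepsilon}{\sqrt k}+\frac1k+2^{-T}\Big)\qquad\text{for all }G\in\mathcal G.
$$

*Proof.* We use Bernstein's inequality. An average of $m$ independent copies of a variable bounded by $b$, with second moment at most $\sigma^2$, is within $C(\sigma\sqrt{s/m}+bs/m)$ of its mean with probability at least $1-2e^{-s}$.

Let $\chi_i$ be the given basis, and let $H(\omega,\omega')=\sum_i\chi_i(\omega)\chi_i(\omega')$ be the kernel of the orthogonal projection $\Pi$ onto $V$. Then $|H|\le k$ and $\mathbb E_\omega H(\omega,\omega')^2\le k$.

Split the samples into batches $I_1,\dots,I_T$ of size $m$. Starting from $e_0=1$, define
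$$
\gamma_j=\frac{e_{t-1}(\omega_j)}{m}\quad(j\in I_t),\qquad
e_t=e_{t-1}-\sum_{j\in I_t}\gamma_jH(\omega_j,\cdot)\ \in V.
$$

Condition on the earlier batches, and write $b_t=\sup|e_{t-1}|$. For fixed $\omega'$, the variable $e_{t-1}(\omega_j)H(\omega_j,\omega')$ has mean $e_{t-1}(\omega')$. It is bounded by $kb_t$ and has second moment at most $kb_t^2$. Apply Bernstein's inequality at one point of each part. Since $m\ge Csk$, we get $\sup|e_t|\le b_t/2$, except with probability $2Ne^{-s}$. When this holds for every $t$, we have $\sup|e_t|\le2^{-t}$ and $\sum_j|\gamma_j|\le2$.

Now write $G=\Pi G+G^\perp$. The contribution of $\Pi G$ telescopes:
$$
\sum_j\gamma_j\,\Pi G(\omega_j)=\sum_{t=1}^T\langle e_{t-1}-e_t,G\rangle=\mathbb EG-\langle e_T,G\rangle.
$$
The last term has absolute value at most $4\cdot2^{-T}$.

If $\bar G\in V$ is the given approximation, then $G^\perp=(I-\Pi)(G-\bar G)$. Hence $\|G^\perp\|_{L^2}\le\varepsilon$, and Cauchy–Schwarz gives $|G^\perp|\le8+\sqrt k\,\varepsilon$. Because $e_{t-1}\in V$, the product $e_{t-1}G^\perp$ has mean zero conditional on the earlier batches. Bernstein's inequality gives
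$$
\Big|\sum_{j\in I_t}\gamma_jG^\perp(\omega_j)\Big|\le Cb_t\Big(\frac\varepsilon{\sqrt k}+\frac1k\Big)
$$
for all $G\in\mathcal G$, except with probability $2Ne^{-s}$. Summing over $t$, with $b_t\le2^{1-t}$, proves the lemma. ∎

*Proof of Proposition 5.2.* Let $Q=\lceil(2P)^{1/(q+1)}\rceil$, and take as peaks the grid
$$
\zeta\in4R\,\{1,\dots,Q\}^{q+1}.
$$
There are between $2P$ and $4^L$ peaks. With $\rho=4RQL$, each satisfies $\|\zeta\|_1\le\rho$. Note that $\rho\le2^{CL}$.

**Step 1: Directions and weights.** Draw $u_j$ uniformly from $[-1,1]^q$ and $\sigma_j$ uniformly from $[0,1)$, all independently, for $1\le j\le M$. Put $a_j(z)=(1,u_j)^Tz+\sigma_j$. For a fixed peak $\zeta$, write
$$
a_j(\zeta)=\ell_j+\xi_j,\qquad \ell_j\in\mathbb Z,\quad \xi_j\in[-\tfrac12,\tfrac12).
$$
The points $\omega_j=(u_j,\xi_j)$ are independent and uniform in $\Omega$.

The cube $\|h\|_\infty\le2^{L+1}\rho$ has a $2^{-L}$-net in the maximum norm with at most $2^{CL^2}$ points. Apply Lemma B.3 to the corresponding functions $G_h$, using the space from Lemma B.2 and the parameters
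$$
k=LY,\qquad \varepsilon=CL^{7/2}Y^{-1/(2q)},\qquad T=L,\qquad s=C'L^2.
$$
This takes $M=Tm\le CL^4Y$ samples. For a large enough absolute constant $C'$, a union bound gives one draw for which the lemma succeeds at every peak. Fix that draw.

Since $\Gamma=Y^{1/2+1/(2q)}\le Y\le2^L$, the error in Lemma B.3 is at most $CL^3/\Gamma$. The inequality $|G_h-G_{\bar h}|\le4L\|h-\bar h\|_\infty$ extends this bound from the net to the cube.

For each peak, with its own weights $\gamma_j$ and integers $\ell_j$, define
$$
g_\zeta(z)=\sum_{j=1}^M\gamma_jW(u_j)\,\psi\big(a_j(z)-\ell_j\big)=\sum_{j=1}^M\gamma_jG_{z-\zeta}(\omega_j).
$$
Then $|g_\zeta|\le8$ everywhere, and
$$
|g_\zeta(z)-\mathbb EG_{z-\zeta}|\le CL^3/\Gamma\qquad\text{whenever }\|z-\zeta\|_\infty\le2^{L+1}\rho.
\tag{6}
$$

**Step 2: The data.** List the functions $a_j-\ell$ for all $j$ and all integers $|\ell|\le\rho+L+3$. Since $|\ell_j|\le\rho+2$, every $g_\zeta$ is a combination of listed tents. Also list the walls $z_i-4R(t+\frac12)$ for each coordinate $i$ and each integer $1\le t<Q$. The number of rows is at most
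$$
CM\rho+LQ+1\le CL^8\,Y\,P^{1/(d-1)}.
$$

**Step 3: Each function is small away from its peak.** Let $\|v\|\le1$ with $v_d\ne0$, and suppose $\|z(v)-\zeta\|_\infty\ge R$. Within the range of (6), Lemma B.1 and (L1) give
$$
|\tilde g_\zeta(v)|\le4^{-L}+CL^3/\Gamma.
$$
Outside that range, $\|z(v)\|\ge2^L\rho$, so (L1) gives $|\tilde g_\zeta(v)|\le8\cdot2^{-L}$. In both cases,
$$
|\tilde g_\zeta(v)|\le\delta:=C_2L^3/\Gamma,
$$
where $C_2$ is an absolute constant at least as large as the one in (6).

If $C_1$ is large enough, the hypothesis $\Gamma\ge C_1L^4$ gives $\delta\le1/(8\sqrt L)$. Lemma B.1 and (6) then yield $g_\zeta(\zeta)\ge1/(8\sqrt L)$.

**Step 4: Each pattern detects at most one peak.** Suppose $Z_D$ contained points at maximum-norm distance less than $R$ from two different peaks. Some wall would strictly separate these points, contradicting (L3).

Let $f_\zeta=\tilde g_\zeta/\delta$. By Step 3, for $|\mathcal S|\le P$, all but at most $P$ peaks satisfy $\|f_\zeta\|_{\mathcal S}\le1$. By (L2),
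$$
f_\zeta(v_\zeta)\ge\frac1{8\sqrt{2L}\,\delta}\ge\frac{\Gamma}{C_1L^4}.
$$
There are at least $2P$ peaks, so $X$ is hard as claimed. ∎

### B.6 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* Put $t=\log P$, so that $\log12\le t\le d\le n$ and $\Lambda\ge1$.

For the upper bound we use Barvinok's tensor-power argument. For $1\le k\le n$, the powers $f^k$, with $f\in\mathcal F_X$, span a space of dimension at most
$$
\binom{n+k-1}{k}\le(2en/k)^k.
$$
Apply Lemma 4.1 to this space and take $k$th roots. This shows that $4(2en/k)^k$ patterns give a factor $3\sqrt{2en/k}$.

Take $k=\lfloor c_0t/\Lambda\rfloor$ for a small absolute constant $c_0$. If $k=0$, then (2) suffices. Otherwise $k\ge c_0t/(2\Lambda)$, and
$$
k\log(2en/k)\le k\big(\Lambda+\log(4\Lambda/c_0)\big)\le c_0\big(2+\log(4/c_0)\big)t\le t/3.
$$
The number of patterns is at most $4P^{1/3}\le P$, and the factor is at most $C\sqrt{n\Lambda/t}$.

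For the lower bound, apply Proposition 5.1 in dimension $d'=\lceil t\rceil\in[3,d]$, where $P^{1/(d'-1)}\le e^{3/2}$. Let $K=c\sqrt{n/(t\Lambda)}$. If $K<1$, there is nothing to prove. Otherwise $\log(2K)\le\Lambda$, and the hypothesis of the proposition holds for small $c$.

The final assertion is the contrapositive of Proposition 5.1, with $2K$ in place of $K$. ∎

*Proof of Theorem 6.2.* Since $\log P>2$, absolute constants can be absorbed into powers of $\log P$.

**Upper bound.** Put $r_0=(P/n)^{1/(d-2)}$, so that $\Phi=1+\sqrt{n/r_0}$. If $d>\log P$, then $r_0\le e^3$ and (2) suffices.

Suppose $d\le\log P$, and let $A=(8d\log n)^4\le(\log P)^C$. If $r_0<A$, then (2) gives $\kappa\le3\sqrt A\,\Phi$. Otherwise, apply Proposition 4.2 with $r=\min\{n,r_0/A\}$. Since $d+1\le4(d-2)$, it uses at most $n(Ar)^{d-2}\le P$ patterns. Its ratio is at most $3d\sqrt{n/r}\le3d\sqrt A\,\Phi$.

**Lower bound.** If $d>d':=\lceil\log P\rceil$, then $(n/P)^{1/(2d'-4)}\ge e^{-3/2}$. Replacing $d$ by $d'$ thus changes $\Phi$ by at most a constant factor. By monotonicity, we may assume $d\le\lceil\log P\rceil$.

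Set
$$
L=\lceil\log_2(2P)\rceil,\qquad Y=\frac{n}{C_1L^8P^{1/(d-1)}}.
$$
Then $L\ge d$ and $Y\le2^L$. Since $(d-1)/(2d-4)\le1$,
$$
\Gamma=Y^{\frac{d-1}{2d-4}}\ge\frac{n^{\frac{d-1}{2d-4}}P^{-\frac1{2d-4}}}{C_1L^8}=\frac{\Phi-1}{C_1L^8}.
$$

If $\Gamma\ge C_1L^4$, then $Y\ge1$, and Proposition 5.2 gives $\kappa\ge\Gamma/(C_1L^4)$. Otherwise the same inequality follows from $\kappa\ge1$. Therefore
$$
\kappa(n,d,P)\ge\max\Big\{1,\ \frac{\Phi-1}{C_1^2L^{12}}\Big\}\ge\frac{\Phi}{(\log P)^C}.
$$
This completes the proof. ∎

### B.7 Unit rows in general position

The proofs of Propositions 5.1 and 5.2 apply to every set of at most $P$ diagonal $0/1$ matrices, whether or not they are patterns of $X$. For fixed $\lambda$ and $D$, the quantity
$$
\max\{|\lambda^T(Xv)_+|:(2D-I)Xv\ge0,\ \|v\|\le1\}
$$
is upper semicontinuous in $X$, by compactness of the unit ball. The value $\lambda^T(Xv_\zeta)_+$ is continuous in $X$.

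Only finitely many pairs $(D,\zeta)$ occur. After rescaling the functions $f_\zeta$, every sufficiently small perturbation of our $(P,K)$-hard matrices is therefore $(P,K/2)$-hard. Choose a perturbation in general position and normalize its rows. Positive row scaling changes neither $\mathcal F_X$ nor the cones, so hardness is preserved. ∎
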